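# An Elementary Proof of the Error Bound for Robust Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Chen (2025) bound the error of a regression estimator that fuses a small clean sample with a Poisson subsample of a large contaminated one. Their proof uses a multivariate Berry–Esseen theorem, covering nets, Bousquet's inequality, symmetrization and Gaussian comparison. We prove the same bound from two short lemmas whose only probabilistic tool is Markov's inequality. The main step bounds the curvature of the Huber loss from below by a quartic polynomial, so that one variance calculation controls every direction. The argument also removes two of the three sample size conditions and allows the sampling probabilities to depend on the data. The same lemmas give short proofs of the other two theorems of that paper.

## 1 Introduction

An external dataset can sharpen a regression fitted to a small target sample, but its outliers can also bias the fit. Wang, Wang and Chen (2025), hereafter WWC, model the outliers as mean shifts, subsample the external data, and penalize the estimated shifts. Their main result, Theorem 1, treats Poisson sampling with an $\ell_1$ penalty. It splits the error into contributions from the target noise, the possibly heavy-tailed external noise, and the shifts.

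The difficult part of its proof is a lower bound on the curvature of a weighted Huber loss, uniformly over directions. We obtain such a bound from the inequality
$$a^2I(|a|\le L)\ \ge\ a^2-a^4/L^2 .$$
When $a=u^\top x$, the right side is a polynomial in the direction $u$, so it suffices to control finitely many coefficients. Chebyshev's inequality does this with failure probability $O(1/n)$, where $n$ is the target sample size. That is enough, because the theorem assumes $n\gtrsim e^{2\varsigma}$ and asks for failure probability $O(e^{-\varsigma})$.

Section 2 reviews related work and sets up the model. Section 3 states the main theorem and its $\ell_2$ counterpart. Section 4 treats target-guided selection, and Section 5 concludes. Proofs are in the appendix, where **Sections A.1.1 and A.1.2 contain the entire proof of the main theorem**.

## 2 Data Fusion with a Contaminated Source

### 2.1 Overview of Related Work

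She and Owen (2011) studied the link between penalized mean shifts and the Huber (1964) loss. Sun, Zhou and Fan (2020) analyzed Huber regression with a growing threshold, and WWC adapt their random-design argument. Bousquet's inequality also appears in the recent analysis of Chang et al. (2026). Tsakonas et al. (2014) establish curvature on a ball whose radius is inversely proportional to the largest covariate norm. A covering argument enlarges this ball in d'Orsi, Novikov and Steurer (2020). We keep the common plan of these papers, which compares the score at the true parameter with the curvature.

Our individual devices are classical. Quadratic-minus-quartic minorants underlie the fourth moment method of Berger (1997). Lemma 1(b) is a Bernstein-type calculation, and Lemma 1(c) uses truncation in the manner of Fuk and Nagaev (1971). For target-guided selection we condition on an order statistic, as do Oliveira, Orenstein and Rico (2025) and WWC. The contribution here is to combine these devices so that no empirical process theory or normal approximation is needed.

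### 2.2 Model and Estimators

Write $\|\cdot\|$ for the Euclidean norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\wedge,\vee$ for minimum and maximum. The target sample $\mathcal T$ has size $n$ and the external sample $\Xi$ has size $N$. They follow
$$y_i=x_i^\top\beta_0+\varepsilon_i\quad(i\in\mathcal T),\qquad y_i=x_i^\top\beta_0+\gamma_i+\varepsilon_i\quad(i\in\Xi),$$
where the covariates $x_i\in\mathbb R^d$ and the errors $\varepsilon_i$ are mutually independent. The shifts $\gamma_i$ are arbitrary fixed numbers. Random shifts independent of the covariates and errors are covered by conditioning.

Given weights $w_i\ge0$, $\lambda>0$ and $\nu\in\{1,2\}$, the estimator minimizes
$$\sum_{i\in\mathcal T}(y_i-x_i^\top\beta)^2+\sum_{i\in\Xi}w_i\Big\{(y_i-x_i^\top\beta-h_i)^2+\frac{2\lambda}{\nu}|h_i|^\nu\Big\}$$
over $\beta$ and $(h_i)$. Minimizing over each $h_i$ leaves the convex function
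$$F(\beta)=\sum_{i\in\mathcal T}(y_i-x_i^\top\beta)^2+\sum_{i\in\Xi}w_i\,\mathcal H(y_i-x_i^\top\beta).\tag{1}$$
For $\nu=1$, $\mathcal H$ is the Huber loss, with $\mathcal H'=2\psi_\lambda$ and $\psi_\lambda(z)=(z\wedge\lambda)\vee(-\lambda)$. For $\nu=2$, $\mathcal H(z)=c_\lambda z^2$ with $c_\lambda=\lambda/(1+\lambda)$.

## 3 Data Fusion with Random Sampling

### 3.1 The Poisson Subsampling Estimator

Fix a nominal subsample size $r=\rho N$ and probabilities $\pi_i\le1$ that sum to $r$. The $\pi_i$ may depend on the full data $\mathcal D$. Given $\mathcal D$, draw independent $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$ and put $w_i=\rho\delta_i/\pi_i$. Let $\hat\beta_{\rm rs}$ be any minimizer of (1).

### 3.2 Theoretical Analysis

**Assumption 1.** There are a positive definite $\Sigma$ and a constant $C_0$ such that every covariate satisfies $\mathbb E(xx^\top)\succeq\Sigma$ and $\mathbb P(|u^\top\Sigma^{-1/2}x|\ge z)\le2e^{-z^2/C_0^2}$ for all unit vectors $u$ and all $z\ge0$.

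**Assumption 2.** The target errors are i.i.d. with mean zero, variance $\sigma^2>0$ and a finite third absolute moment. The external errors are i.i.d. with a symmetric density and a finite absolute moment of order $1+\alpha$, where $0<\alpha\le1$.

**Assumption 3.** For some constant $c_\pi>0$, $\pi_i\ge c_\pi\rho$ for all $i\in\Xi$.

These are Assumptions 1–3 of WWC, who take $\mathbb E(xx^\top)=\Sigma$ and write $\alpha_1$ for $\alpha$. Their tail condition is printed for all $u$, which cannot hold under rescaling of $u$; we use it only for unit vectors. For $0<\alpha_2\le1$, define
$$\sigma^{\rm W}_\varepsilon=\frac1N\sum_{i\in\Xi}\mathbb E\Big(\frac{|\varepsilon_i|^{1+\alpha}}{\pi_i}\Bigm|x_i\Big),\quad \sigma^{\rm W}_\gamma=\frac1N\sum_{i\in\Xi}\frac{|\gamma_i|^{1+\alpha}}{\pi_i},\quad s_\gamma=\frac1N\sum_{\gamma_i\ne0}|\gamma_i|^{1-\alpha_2}.$$
We also use the unweighted quantities
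$$M=\frac1N\sum_{i\in\Xi}\mathbb E|\varepsilon_i+\gamma_i|^{1+\alpha},\qquad B=\frac1N\sum_{i\in\Xi}(|\gamma_i|\wedge\lambda).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\varsigma>0$, and $n\ge c_1e^{2\varsigma}$ for some constant $c_1>0$. Take $\nu=1$ and $\lambda=(c_\pi r/\varsigma)^{1/(1+\alpha)}$. With probability at least $1-Ce^{-\varsigma}$,*
$$\|\hat\beta_{\rm rs}-\beta_0\|_\Sigma\le\frac{A}{n+r}\Big\{\sigma\sqrt{dn\varsigma}+r\sqrt d\,(1+M)\lambda^{-\alpha}+rB\Big\}.\tag{2}$$
*In particular, on this event, for every $0<\alpha_2\le1$,*
$$\|\hat\beta_{\rm rs}-\beta_0\|_\Sigma\le\frac{2A}{\sqrt{c_\pi}}\Big\{\frac n{n+r}I_{\mathcal T}+\frac r{n+r}I_\Xi+\frac r{n+r}I_\gamma\Big\},\tag{3}$$
*where*
$$I_{\mathcal T}=\sigma\sqrt{\frac{d\varsigma}n},\qquad I_\Xi=(\sigma^{\rm W}_\varepsilon\vee1)\sqrt d\Big(\frac\varsigma r\Big)^{\frac\alpha{1+\alpha}},$$
$$I_\gamma=(\sigma^{\rm W}_\gamma\vee1)\sqrt d\Big(\frac\varsigma r\Big)^{\frac\alpha{1+\alpha}}+s_\gamma\Big(\frac{c_\pi r}\varsigma\Big)^{\frac{\alpha_2}{1+\alpha}}.$$
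*Here $A$ depends only on $C_0$, and $C$ depends only on $d,C_0,c_\pi,c_1$ and the law of the target errors.*

Inequality (3) is the conclusion of Theorem 1 of WWC, for the same estimator and the same $\lambda$. They additionally assume
$$r\gtrsim\sigma^{\rm W}_\gamma\varsigma\qquad\text{and}\qquad(n+r)\,r^{-\frac{\alpha+\alpha_2}{1+\alpha}}\gtrsim s_\gamma\,\varsigma^{\frac{1-\alpha_2}{1+\alpha}}.$$
Neither condition is needed here. The bound (2) is also sharper, since it contains no factors $1/\pi_i$. Under uniform sampling, those factors inflate the moments by $N/r$.

The next result covers the $\ell_2$ penalty. Since $\pi_i\le1$, it implies Theorem 2 of WWC, which is stated with weighted moments.

**Theorem 2.** *Suppose Assumptions 1–3 hold and the external errors have a finite third absolute moment. Let $n\ge c_1e^{2\varsigma}$ and $\sqrt r\ge c_1e^\varsigma N^{-1}\sum_\Xi|\gamma_i|^3$. For $\nu=2$ and any $\lambda>0$, with probability at least $1-Ce^{-\varsigma}$,*
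$$\|\hat\beta_{\rm rs}-\beta_0\|_\Sigma\le\frac A{n+c_\lambda r}\Big\{\sigma\sqrt{dn\varsigma}+c_\lambda\sqrt{M_2\,dr\varsigma}+\frac{c_\lambda r}N\sum_{i\in\Xi}|\gamma_i|\Big\},$$
*where $M_2=N^{-1}\sum_\Xi(\mathbb E\varepsilon_i^2+\gamma_i^2)$. Here $A$ depends only on $C_0,c_\pi$, and $C$ may also depend on the law of the external errors.*

## 4 Data Fusion with Target-guided Selection

### 4.1 The Selection Rule and the Estimator

Let $\hat\beta_{\mathcal T}$ be the least squares estimator from the target sample. Put $w_i=1$ for the $r$ external observations with the smallest values of $|y_i-x_i^\top\hat\beta_{\mathcal T}|$, and $w_i=0$ for the rest. Let $\hat\beta_{\rm tg}$ minimize (1).

### 4.2 Theoretical Analysis

Let $\zeta$ be standard normal with density $\phi$. Define $Q$ on $(0,1]$ by $Q(1)=0$ and
$$Q(u)=\frac{2t\phi(t)}u=1-\mathbb E\big(\zeta^2\bigm||\zeta|\le t\big),\qquad u=\mathbb P(|\zeta|\le t).\tag{4}$$
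The first expression is the definition used by WWC. The second follows by integration by parts and shows that $Q$ is decreasing.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $x_i\sim\mathcal N(0,\Sigma)$ and $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$ for $i\in\Xi$, and $N\ge3$. Let the shifts be i.i.d. and independent of the covariates and errors. Suppose each shift is zero with probability $1-p$ and is otherwise at least $6\sigma_\varepsilon\sqrt{\log N}$. Let $n\ge c_1e^{2\varsigma}$ and $1\le r\le\{1-(1+c_0)p\}N$, where $0<c_0<8$.*

*For $\nu=1$, take $\lambda\ge3\sigma_\varepsilon\sqrt{\log N}$ and put $c=1$. For $\nu=2$, take any $\lambda>0$ and put $c=c_\lambda$. Then*
$$\|\hat\beta_{\rm tg}-\beta_0\|_\Sigma\le A\Big[\frac n{n+cr}I_{\mathcal T}+\frac{cr}{n+cr}\Big\{I_{\mathcal T}Q(q)+\sqrt{\frac\varsigma r}\Big\}\Big],\quad q=\Big(1-\frac1{\log N}\Big)\frac rN,\tag{5}$$
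*with probability at least $1-C/\varsigma-C/N-e^{-c_0^2pN/10}-e^{-r/(2\log^2N)}$. Here $A$ depends only on $C_0$, and $C$ depends only on $d,C_0,c_1$ and the error laws.*

This gives Theorem 3 of WWC, with explicit constants in its lower bounds on the nonzero shifts and on $\lambda$. Their term $\sqrt{\varsigma/r}\,\{(\varsigma^2\log N)\vee pN\}$ improves to $\sqrt{\varsigma/r}$.

## 5 Conclusion

The error bound for robust data fusion follows from a variance bound, an exponential moment bound and a quartic minorant. The method relies on the hypothesis $n\gtrsim e^{2\varsigma}$ made by WWC. As in their proof, the constant $C$ in the failure probability depends on $d$. We do not claim to recover the wider range $n\gtrsim d+\varsigma$ that Sun, Zhou and Fan (2020) obtain for single-sample Huber regression.

## Appendix A. Proofs

Replacing $x$ by $\Sigma^{-1/2}x$ and $\beta$ by $\Sigma^{1/2}\beta$, we assume $\Sigma=I_d$. For a unit vector $u$, write $a_i=u^\top x_i$. By Assumption 1, there is a $\kappa\ge1$ depending only on $C_0$ such that
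$$\mathbb Ea_i^2\ge1,\qquad\mathbb E\big(|a_i|^ke^{|a_i|}\big)\le\kappa\quad(1\le k\le8).$$
Hence $\|\mathbb Ex_i\|\le\kappa$ and, by Jensen's inequality, $\mathbb E\|x_i\|^{2k}\le\kappa d^k$ for $1\le k\le4$. Put $L=2\sqrt\kappa$. We may assume $\varsigma\ge1$, since otherwise the theorems are vacuous for $C\ge3$.

### A.1 Mathematical Details of Section 3

#### A.1.1 Two lemmas

Both lemmas apply to either sample. For $\Xi$, put $m=r$ and $b=1/c_\pi$. For $\mathcal T$, put $m=n$ and read $w_i=\rho=b=1$. In both cases the weights are independent given $\mathcal D$, with
$$0\le w_i\le b,\qquad\mathbb E(w_i\mid\mathcal D)=\rho,\qquad\mathbb E(w_i^2\mid\mathcal D)\le b\rho.\tag{6}$$
Write $\bar{\mathbb E}f$ for the average of $\mathbb Ef_i$ over the sample.

**Lemma 1.** *Let $V_i$ be a vector-valued function of $(x_i,\varepsilon_i)$, and let $Y=\sum_iw_iV_i$, so that $\mathbb EY=m\bar{\mathbb E}V$.*

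*(a) $\mathbb E\|Y-\mathbb EY\|^2\le bm\,\bar{\mathbb E}\|V\|^2$.*

*Suppose further that $V_i=\eta_ix_i$, where $\eta_i$ is a function of $\varepsilon_i$.*

*(b) If all $|\eta_i|\le\tau$, then with probability at least $1-2de^{-\varsigma}$,*
$$\|Y-\mathbb EY\|\le\sqrt d\,\big(b\tau\varsigma+\kappa m\,\bar{\mathbb E}\eta^2/\tau\big).$$

*(c) If $v>0$ and $v\ge m\bar{\mathbb E}\eta^2$, then with probability at least $1-2de^{-\varsigma}-b\kappa m\,\bar{\mathbb E}|\eta|^3/v^{3/2}$,*
$$\|Y-\mathbb EY\|\le(b+\kappa+1)\sqrt{dv\varsigma}.$$

*Proof.* (a) For $i\ne j$, conditioning on $\mathcal D$ gives $\mathbb E\langle w_iV_i,w_jV_j\rangle=\rho^2\langle\mathbb EV_i,\mathbb EV_j\rangle$. So the summands are uncorrelated, and (6) bounds their second moments.

(b) Let $u$ be one of the $2d$ signed coordinate vectors, and put $z_i=w_i\eta_ia_i/(b\tau)$, so that $|z_i|\le|a_i|$. From $e^z\le1+z+z^2e^{|z|}$ and (6),
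$$\mathbb E(e^{z_i}\mid\mathcal D)\le1+\frac{\rho\,\eta_ia_i}{b\tau}+\frac{\rho\,\eta_i^2a_i^2e^{|a_i|}}{b\tau^2}.$$
The right sides are positive and do not involve the $\pi_i$, so they are independent. Multiplying them, taking expectations and using $1+t\le e^t$ gives
$$\mathbb E\exp\Big\{\frac{u^\top(Y-\mathbb EY)}{b\tau}\Big\}\le\exp\Big\{\frac{\kappa m\,\bar{\mathbb E}\eta^2}{b\tau^2}\Big\}.$$
Apply Markov's inequality for each of the $2d$ choices of $u$.

(c) Put $\tau=\sqrt{v/\varsigma}$ and split $\eta_i=\psi_\tau(\eta_i)+\eta_i'$. By (b), the first part contributes at most $(b+\kappa)\sqrt{dv\varsigma}$. Since $(\eta_i')^2\le|\eta_i|^3/\tau$, (a) and Chebyshev's inequality show that the second part contributes more than $\sqrt{dv\varsigma}$ with probability at most $b\kappa m\,\bar{\mathbb E}|\eta|^3/(v^{3/2}\sqrt\varsigma)$. ∎

**Lemma 2.** *Let $\chi_i\in\{0,1\}$ be a function of $\varepsilon_i$, with $\bar{\mathbb E}\chi\ge1/2$. With probability at least $1-256\,b\kappa d^4/m$,*
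$$\sum_iw_i\chi_i\,a_i^2\,I(|a_i|\le L)\ge m/4\qquad\text{for every unit vector }u.$$

*Proof.* Put $V_i=\chi_i\,(x_i^{\otimes2},\,-x_i^{\otimes4}/L^2)$ and $U=(u^{\otimes2},u^{\otimes4})$, regarded as vectors in $\mathbb R^{d^2+d^4}$. Then $\|U\|=\sqrt2$, $\mathbb E\|V_i\|^2\le2\kappa d^4$, and
$$\chi_ia_i^2I(|a_i|\le L)\ge\chi_i(a_i^2-a_i^4/L^2)=\langle V_i,U\rangle.$$
With $Y=\sum_iw_iV_i$, the sum in the lemma is therefore at least
$$\langle\mathbb EY,U\rangle-\sqrt2\,\|Y-\mathbb EY\|.$$
The first term is at least $(m/2)(1-\kappa/L^2)=3m/8$. The second does not depend on $u$. By Lemma 1(a) and Chebyshev's inequality, it exceeds $m/8$ with probability at most $256\,b\kappa d^4/m$. ∎

#### A.1.2 Proof of Theorem 1

Write $\psi=\psi_\lambda$ and $\xi_i=\varepsilon_i+\gamma_i$. Define the scores
$$S_{\mathcal T}=\sum_{\mathcal T}\varepsilon_ix_i,\qquad S_\Xi=\sum_\Xi w_i\psi(\xi_i)x_i,$$
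and the deterministic number
$$D=3\kappa\big\{\sigma\sqrt{dn\varsigma}+r\sqrt d\,(1+M)\lambda^{-\alpha}+rB\big\}.$$
We discard a bounded number of events below. Each has probability at most $C(e^{-\varsigma}+n^{-1/2})$, which is $O(e^{-\varsigma})$ because $n\ge c_1e^{2\varsigma}$.

**Step 1: the scores.** Lemma 1(c) with $v=n\sigma^2$ gives $\|S_{\mathcal T}\|\le3\kappa\sigma\sqrt{dn\varsigma}$. Next apply Lemma 1(b) with $\tau=\lambda$. Since $b\lambda\varsigma=r\lambda^{-\alpha}$ and $\psi(\xi)^2\le\lambda^{1-\alpha}|\xi|^{1+\alpha}$, it gives
$$\|S_\Xi-\mathbb ES_\Xi\|\le r\sqrt d\,(1+\kappa M)\lambda^{-\alpha}.$$
By symmetry $\mathbb E\psi(\varepsilon_i)=0$ for $i\in\Xi$. Since $\psi$ is 1-Lipschitz and bounded by $\lambda$, we get $|\mathbb E\psi(\xi_i)|\le|\gamma_i|\wedge\lambda$, and so $\|\mathbb ES_\Xi\|\le\kappa rB$. Altogether,
$$\|S_{\mathcal T}\|+\|S_\Xi\|<D.\tag{7}$$

**Step 2: the outward derivative.** For a unit vector $u$ and $s>0$, put
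$$g_u(s)=\frac12\frac{\mathrm d}{\mathrm ds}F(\beta_0+su)=s\sum_{\mathcal T}a_i^2-u^\top S_{\mathcal T}+\sum_\Xi w_ia_i\psi(sa_i-\xi_i).\tag{8}$$
If some $s$ satisfies $g_u(s)>0$ for all $u$, then $\|\hat\beta_{\rm rs}-\beta_0\|<s$ by convexity. To prove (2), it suffices to find such an $s$ that is at most $D/(n+r)$ times a constant depending on $\kappa$. By (7),
$$g_u(s)>-D+s\sum_{\mathcal T}a_i^2+\sum_\Xi w_ia_i\{\psi(sa_i-\xi_i)-\psi(-\xi_i)\},\tag{9}$$
and every summand in (9) is nonnegative because $\psi$ is nondecreasing. There are three deterministic cases.

*Case 1: $r\le n$.* Lemma 2 with $\chi_i=1$ gives $\sum_{\mathcal T}a_i^2\ge n/4$. So $s=4D/n\le8D/(n+r)$ works.

*Case 2: $r>n$ and $D\le r\lambda/(8L)$.* Take $s=4D/r$, which is at most $\lambda/(2L)$, and let $\chi_i=I(|\xi_i|\le\lambda/2)$. By Markov's inequality,
$$1-\bar{\mathbb E}\chi\le4M\lambda^{-1-\alpha}\le4D/(r\lambda)\le1/2.$$
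If $\chi_i=1$ and $|a_i|\le L$, both arguments of $\psi$ in (9) lie in $[-\lambda,\lambda]$, so the summand equals $sw_ia_i^2$. By Lemma 2, the last sum in (9) is at least $sr/4=D$. So this $s\le8D/(n+r)$ works.

*Case 3: $r>n$ and $D>r\lambda/(8L)$.* Here we use the linear part of the loss. Take
$$s=32L(\lambda+\bar{\mathbb E}|\xi|),\qquad V_i=\|x_i\|\wedge\frac{\lambda+|\xi_i|}s.$$
If $s|a_i|\ge\lambda+|\xi_i|$, then $a_i\psi(sa_i-\xi_i)=\lambda|a_i|$. Otherwise $|a_i|\le V_i$. In both situations,
$$a_i\psi(sa_i-\xi_i)\ge\lambda(|a_i|-2V_i).$$
Lemma 2 with $\chi_i=1$ gives $\sum_\Xi w_i|a_i|\ge r/(4L)$. Since $\bar{\mathbb E}V\le1/(32L)$ and $\bar{\mathbb E}V^2\le\kappa d$, Lemma 1(a) gives $\sum_\Xi w_iV_i\le r/(16L)$ outside an event of probability $C/r$. By (8),
$$g_u(s)\ge\frac{r\lambda}{8L}-\|S_{\mathcal T}\|.$$
Now $\mathbb E\|S_{\mathcal T}\|^2\le\kappa d\sigma^2n$ and $\lambda^{1+\alpha}\ge c_\pi n/\varsigma\ge c_\pi c_1$. By Chebyshev's inequality, the right side is positive outside an event of probability $Cn/r^2\le C/n$. Finally, $|\xi|\le\lambda+\lambda^{-\alpha}|\xi|^{1+\alpha}$ gives
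$$s\le32L(2\lambda+M\lambda^{-\alpha})\le32L(16L+1)\frac Dr\le64L(16L+1)\frac D{n+r}.$$
This proves (2).

To deduce (3), note that $\pi_i\le1$ gives $M\le2(\sigma^{\rm W}_\varepsilon+\sigma^{\rm W}_\gamma)$, so that $1+M\le3\{(\sigma^{\rm W}_\varepsilon\vee1)+(\sigma^{\rm W}_\gamma\vee1)\}$. Also $B\le s_\gamma\lambda^{\alpha_2}$, and $c_\pi\le1$ gives $\lambda^{-\alpha}\le c_\pi^{-1/2}(\varsigma/r)^{\alpha/(1+\alpha)}$. After enlarging $A$ by the factor $3/2$, both (2) and (3) hold. ∎

#### A.1.3 Proof of Theorem 2

Let $G_{\mathcal T}=\sum_{\mathcal T}x_ix_i^\top$, $G_\Xi=\sum_\Xi w_ix_ix_i^\top$ and $Y=\sum_\Xi w_ic_\lambda\xi_ix_i$. The normal equations are
$$(G_{\mathcal T}+c_\lambda G_\Xi)(\hat\beta_{\rm rs}-\beta_0)=S_{\mathcal T}+Y.$$
Apply Lemma 2 to $\mathcal T$, and also to $\Xi$ if $r>n$. Outside an event of probability $C/n$, the matrix on the left is at least $(n+c_\lambda r)I_d/8$.

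Bound $S_{\mathcal T}$ as in Step 1, and note that $\|\mathbb EY\|\le\kappa c_\lambda rN^{-1}\sum_\Xi|\gamma_i|$. Lemma 1(c) with $v=n\sigma^2+c_\lambda^2rM_2$ bounds $Y-\mathbb EY$, and the stated inequality follows. With $\varepsilon$ an external error, the remaining failure probability is at most $b\kappa$ times
$$\frac{c_\lambda^3r\,\bar{\mathbb E}|\xi|^3}{v^{3/2}}\le\frac{4\,\mathbb E|\varepsilon|^3}{\sigma\sqrt n\,\mathbb E\varepsilon^2}+\frac{4N^{-1}\sum_\Xi|\gamma_i|^3}{\sqrt r\,(\mathbb E\varepsilon^2)^{3/2}}\le Ce^{-\varsigma}.\qquad∎$$

### A.2 Mathematical Details of Section 4

*Proof of Theorem 3.* We use the Chernoff bound $\mathbb P(X\ge k)\le e^{k-\mu}(\mu/k)^k$, valid for a binomial $X$ with $\mathbb EX\le\mu\le k$. By enlarging $C$, we may take $\varsigma$ larger than any given constant, and hence $\varsigma/n$ as small as needed.

**Step 1: the selected points are clean.** Put $\Delta=\hat\beta_{\mathcal T}-\beta_0$. By Lemmas 1(c) and 2, outside an event of probability $Ce^{-\varsigma}$,
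$$G_{\mathcal T}\succeq nI_d/4,\qquad\|S_{\mathcal T}\|\le3\kappa nI_{\mathcal T},\qquad\|\Delta\|\le12\kappa I_{\mathcal T}\le\sigma_\varepsilon.$$
By the Chernoff bound, at least $r$ shifts vanish outside an event of probability $e^{-c_0^2pN/10}$. Condition on target data and shifts with these properties.

The external residuals are $Z_i+\gamma_i$, where the $Z_i=\varepsilon_i-x_i^\top\Delta$ are i.i.d. $\mathcal N(0,\omega^2)$ and $\omega^2=\sigma_\varepsilon^2+\|\Delta\|^2\le2\sigma_\varepsilon^2$. Let $J$ index the $r$ smallest $|Z_i|$ among the points with $\gamma_i=0$. With probability at least $1-2/N$, all $|Z_i|<3\sigma_\varepsilon\sqrt{\log N}$, and then $J$ is exactly the selected set. We analyze $J$ without conditioning on this event.

**Step 2: the law of the selected points.** Put $v_i=x_i+\Delta Z_i/\omega^2$. This centered Gaussian vector is independent of $Z_i$, with covariance $I_d-\Delta\Delta^\top/\omega^2\succeq I_d/2$. Moreover,
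$$x_i=v_i-\Delta Z_i/\omega^2,\qquad\varepsilon_i=v_i^\top\Delta+\sigma_\varepsilon^2Z_i/\omega^2.$$
Let $\omega T$ be the $(r+1)$th smallest clean $|Z_i|$, with $T=\infty$ if there is none, and put $W=\int_{-T}^T\phi$. Given $(J,T)$, the pairs $(Z_i,v_i)$, $i\in J$, are i.i.d. Each $Z_i$ is truncated to $[-\omega T,\omega T]$, while $v_i$ keeps its law and stays independent of $Z_i$. By (4), under this conditional law,
$$\mathbb E(\varepsilon_ix_i)=\frac{\sigma_\varepsilon^2}{\omega^2}Q(W)\Delta,\qquad\mathbb E(x_ix_i^\top)\succeq I_d/2.$$
Truncation only lowers the moments of $|Z_i|$, so $x_i$ and $\varepsilon_i$ have bounded fourth moments.

Put $S_J=\sum_J\varepsilon_ix_i$ and $G_J=\sum_Jx_ix_i^\top$. Chebyshev's inequality gives
$$\|S_J\|\le r\|\Delta\|Q(W)+\sqrt{r\varsigma}$$
outside an event of probability $C/\varsigma$. If $r>n$, it also gives $G_J\succeq rI_d/4$ outside an event of probability $C/n$. Thus $G_{\mathcal T}+cG_J\succeq(n+cr)I_d/8$, whether or not $r>n$.

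The event $W<q$ requires more than $r$ of at most $N$ independent uniform variables to fall below $q$. By the Chernoff bound, its probability is at most $e^{-r/(2\log^2N)}$. Outside it, $Q(W)\le Q(q)$. Hence
$$\theta=(G_{\mathcal T}+cG_J)^{-1}(S_{\mathcal T}+cS_J)$$
has norm at most the right side of (5).

**Step 3: identifying the estimator.** For $\nu=2$, the normal equations give $\hat\beta_{\rm tg}-\beta_0=\theta$.

For $\nu=1$, the bound just proved gives $\|\theta\|\le C\sqrt{\varsigma/n}\le\sigma_\varepsilon/(4\sqrt d)$. Outside an event of probability $2(d+1)/N$, every external point has $|\varepsilon_i|\le2\sigma_\varepsilon\sqrt{\log N}$ and $\|x_i\|\le2\sqrt{d\log N}$. Then $|\varepsilon_i-x_i^\top\theta|<\lambda$ for all $i\in J$. Near $\beta_0+\theta$, the function $F$ therefore coincides with the least squares criterion on $\mathcal T\cup J$. So $\beta_0+\theta$ is a strict local minimizer of the convex function $F$, and hence its unique minimizer. ∎

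## References

Berger, B. (1997). The fourth moment method. *SIAM Journal on Computing* 26, 1188–1207.

Chang, J., Yang, L., Zha, M. and Zhou, W.-X. (2026). Adapting to noise tails in private linear regression. arXiv:2603.07505.

d'Orsi, T., Novikov, G. and Steurer, D. (2020). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications* 16, 643–660.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Oliveira, R. I., Orenstein, P. and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *Journal of the American Statistical Association* 106, 626–639.

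Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association* 115, 254–265.

Tsakonas, E., Jaldén, J., Sidiropoulos, N. D. and Ottersten, B. (2014). Convergence of the Huber regression M-estimate in the presence of dense outliers. *IEEE Signal Processing Letters* 21, 1211–1214.

Wang, J., Wang, H. and Chen, K. (2025). Robust data fusion via subsampling. arXiv:2508.12048.
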